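# Learnability of Radial Basis Function Networks Across Input Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A radial kernel $K$ is a function of one variable, yet it defines *Radial Basis Function* (RBF) networks in every input dimension. We ask whether the learnability of these networks in one dimension implies their learnability in the next. If $tK'(t)$ is bounded, it does: the complexity in every dimension is governed by the dilations of $K$, and minimax exponents do not depend on the dimension. If $tK'(t)$ may grow, however slowly, the implication fails. For each $d$ we construct a smooth kernel whose nodes have finite pseudo-dimension on $\mathbb R^d$, while on $\mathbb R^{d+1}$ a single node cannot be learned from noiseless data. We also determine, up to constants, all families of Rademacher complexity rates that one kernel can exhibit. Monotonicity is the only relation between different dimensions.**

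***Index Terms*—Radial basis function networks, Learnability, Rademacher complexity, Metric capacity, Canonical Ramsey theorem**

## I. INTRODUCTION

RBF networks are linear combinations of nodes $K([x-v]^TA[x-v])$, whose centroids $v$ and receptive fields $A$ are fitted to the data. The same kernel $K$ is commonly used for inputs of any dimension. It is therefore natural to ask whether good generalization is a property of the kernel alone, or of the kernel and the dimension together.

The standard theory assumes that $K$ has bounded variation. The nodes then have polynomial covering numbers, as in Nolan and Pollard [1], and Krzyżak and Linder [2] derived risk bounds from such estimates. Lei, Ding and Zhang [3] used local Rademacher complexities to improve these bounds for the $\ell_p$ loss. Akama and Irie [4] computed the exact VC dimension of the underlying class of ellipsoids.

Other finiteness results come from model theory. Macintyre and Sontag [5] treated activations definable in o-minimal structures; when bounded, these again have bounded variation. Work on the real field with a predicate for $2^{\mathbb Z}$ [6], [7] gives finite VC dimension for certain kernels that are periodic in $\log t$. On the negative side, Sontag [8] exhibited a smooth activation whose networks have infinite VC dimension already for scalar inputs. Two issues remain.

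(1) Each of these results either applies in all dimensions or gives a failure in dimension one. A theorem of Shelah (see [9]) even reduces finiteness of VC dimension to one variable. Its hypothesis, however, concerns all first-order formulas, so it does not show that univariate networks control multivariate ones.

(2) Learnability of a given class is characterized by its fat-shattering dimension [10]. This criterion does not relate the classes that one kernel generates in different dimensions.

We settle both issues. When $tK'(t)$ is bounded, we reduce every dimension to the class of dilations $t\mapsto K(ut)$. Under any weaker growth condition, we show that the rates in different dimensions can be prescribed freely, subject to monotonicity. To our knowledge, no kernel was previously known to be learnable in one dimension and unlearnable in another.

Section II fixes the setting and Section III states the results. Section IV gives the reduction to dilations, and Section V constructs kernels with prescribed behavior. Examples and conclusions follow in Sections VI and VII. The remaining proofs are in the appendix.

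## II. PROBLEM FORMULATION

We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min(a,b)$. The letter $c$ denotes absolute constants. Constants written as $C$, or hidden in $O(\cdot)$ and $\asymp$, never depend on the sample size or the covering radius.

**TABLE I: Notations**

| Symbol | Meaning |
|---|---|
| $\mathcal Q_d$, $r_d$ | quadratics on $\mathbb R^d$, and the dimension of their span |
| $\mathcal G_d$, $\mathcal H_k$, $\mathcal D$ | nodes, networks with $k$ nodes, and dilations of $K$ |
| $R_n$, $H_q$ | worst-case Rademacher complexity, and logarithm of the $L_q$-metric capacity |
| $\mathfrak R_n(K,d)$, $\mathfrak M_n(K,d,k)$ | complexity and minimax risk of the networks |

### A. Complexity measures

For a uniformly bounded class $\mathcal F$ and independent random signs $\sigma_i$, put
$$R_n(\mathcal F)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\sigma_if(x_i)\Big|.$$
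For $q\in\{1,2\}$, let $H_q(\epsilon,\mathcal F)$ be the supremum, over empirical measures $\mu$, of the logarithm of the $\epsilon$-covering number of $\mathcal F$ in $L_q(\mu)$. The pseudo-dimension $\mathrm{Pdim}(\mathcal F)$ is the largest $n$ for which there are points $x_i$ and thresholds $\tau_i$ such that every subset of $[n]$ equals $\{i:f(x_i)>\tau_i\}$ for some $f\in\mathcal F$.

We use four published results.

- **(F1)** [11], [12]. Any $s$ polynomials of degree at most 3 in $r$ real variables take at most $(70s)^r$ sign vectors in $\{-1,0,1\}^s$.
- **(F2)** [13], [14]. Let $\mathcal F$ take values in $[0,a]$, and let $\mathrm{Pdim}(\mathcal F)\le V$ with $V\ge1$. Then $H_q(\epsilon,\mathcal F)\le cV\log(2a/\epsilon)$ for $\epsilon\le a$, and $R_n(\mathcal F)\le ca(1\wedge\sqrt{V/n})$.
- **(F3)** (Erdős and Rado [15]). For each $l$ there is $M$ such that every coloring of the pairs of $[M]$, with any number of colors, is canonical on some $l$-element subset. Canonical means that the color is constant, or an injective function of the smaller element, of the larger element, or of the pair.
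- **(F4)** [16]. Let $\mathcal F$ take values in $[-1,1]$, with $H_2(\epsilon,\mathcal F)=O(\epsilon^{-\gamma})$ for some $\gamma>0$. Then some estimator has expected excess squared risk $O(n^{-2/(2+\gamma)})$, uniformly over distributions with $|Y|\le1$ whose regression function lies in $\mathcal F$.

The following elementary lemma is proved in part C of the appendix.

**Lemma 1.** *If $n\le n'$, then $\frac12\sqrt{n/n'}\,R_n(\mathcal F)\le R_{n'}(\mathcal F)\le R_n(\mathcal F)$.*

### B. Radial basis function networks

A kernel is a Borel function $K:[0,\infty)\to[-1,1]$. Let $\mathcal Q_d$ consist of the functions $[x-v]^TA[x-v]$ on $\mathbb R^d$ with $A$ non-negative definite. It contains $(w^Tx-t)^2$ for all $w\ne0$ and $t\in\mathbb R$. Hence it spans the polynomials of degree at most two, a space of dimension
$$r_d=\binom{d+2}{2}\le3d^2.$$
The nodes form the class $\mathcal G_d=K\circ\mathcal Q_d$. The networks are those of [2], [3] with weight bound one:
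$$\mathcal H_k=\Big\{w_0+\sum_{i=1}^kw_ig_i:\ g_i\in\mathcal G_d,\ \sum_{i=0}^k|w_i|\le1\Big\}.$$
Covering weights and nodes separately gives, for $\epsilon\le1$,
$$H_q(2\epsilon,\mathcal H_k)\le kH_q(\epsilon,\mathcal G_d)+(k+1)\log(3/\epsilon).\tag{1}$$

By convexity, $\mathfrak R_n(K,d):=R_n(\mathcal H_k)$ equals $R_n(\mathcal G_d\cup\{1\})$ for every $k\ge1$. Thus
$$\max\{R_n(\mathcal G_d),(2n)^{-1/2}\}\le\mathfrak R_n(K,d)\le R_n(\mathcal G_d)+n^{-1/2}.\tag{2}$$
We call $K$ *learnable in dimension $d$* if $\mathfrak R_n(K,d)\to0$. For $|Y|\le1$ and the risk $\mathcal E(h)=\mathbb E|h(X)-Y|^p$ with $p>1$, symmetrization and contraction bound the estimation error of empirical risk minimization by $O(\mathfrak R_n(K,d))$.

For $p=2$ we also consider the minimax risk
$$\mathfrak M_n(K,d,k)=\inf_{\hat h}\sup_P\ \big[\mathbb E\,\mathcal E(\hat h)-\mathcal E(h^*)\big].$$
Here $\hat h$ is any estimator based on $n$ independent examples, and $P$ ranges over distributions on $\mathbb R^d\times[-1,1]$ with regression function $h^*\in\mathcal H_k$.

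Finally, $\mathcal D=\{t\mapsto K(ut):u>0\}$ is the class of dilations on $[0,\infty)$. It embeds in every $\mathcal G_d$ through $t=\|x\|^2$, and $\mathcal G_d$ embeds in $\mathcal G_{d+1}$.

## III. MAIN RESULTS

Our first result concerns kernels that satisfy, for some $L\ge1$,
$$|K(s)-K(t)|\le L\,|\log(s/t)|,\qquad s,t>0.\tag{3}$$
For differentiable $K$ this means $|tK'(t)|\le L$. Such kernels may have infinite variation, and they need not be learnable.

**Theorem 2** (Reduction to dilations). *Under condition (3), for all $d,n\ge1$, $q\in\{1,2\}$ and $0<\epsilon\le1$,*
$$R_n(\mathcal D)\le\mathfrak R_n(K,d)\le cd\Big[R_n(\mathcal D)+\sqrt{\tfrac{\log(2dLn)}{n}}\Big],$$
$$H_q(\epsilon,\mathcal D)\le H_q(\epsilon,\mathcal G_d)\le cd^2\big[H_q(\epsilon/8,\mathcal D)+\log(2dL/\epsilon)\big].$$
*In particular, $K$ is learnable in all dimensions if $R_n(\mathcal D)\to0$, and in none otherwise.*

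**Corollary 3.** *Assume (3) and let $0<\beta<1$. If $\mathfrak M_n(K,1,1)=O(n^{-\beta})$, then $\mathfrak M_n(K,d,k)=O(n^{-\beta})$ for all $d$ and $k$.*

Now fix a nondecreasing unbounded function $\psi:[0,\infty)\to[1,\infty)$, which may grow arbitrarily slowly. Call $K:[0,\infty)\to[0,1]$ *$\psi$-regular* if it is infinitely differentiable, each of its derivatives is bounded, and
$$|tK'(t)|\le\psi(t),\qquad\int_0^t|K'(s)|\,ds\le\psi(t)\qquad(t\ge0).$$
Such a kernel comes arbitrarily close to satisfying both (3) and bounded variation.

Call an array $(\rho_d(n))_{d,n\ge1}$ a *rate profile* if

- $\rho_d(1)=1$ and $\rho_d(n)$ is nonincreasing in $n$;
- $\sqrt n\,\rho_d(n)$ is nondecreasing in $n$;
- $\rho_d(n)\le\rho_{d+1}(n)$.

**Theorem 4** (Classification of rates). *For every kernel there is a rate profile with $\mathfrak R_n(K,d)\le\rho_d(n)\le2\mathfrak R_n(K,d)$. Conversely, for every rate profile there is a $\psi$-regular kernel such that*
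$$\mathfrak R_n(K,d)\asymp\rho_d(n)\qquad\text{for each }d.$$
*If $\rho_d(n)\to0$ for each $d$, the kernel can be chosen to vanish at infinity.*

The next theorem shows that the dependence on the dimension affects every estimator.

**Theorem 5** (Prescribed learning behavior).

*(a) For each $d\ge1$ there is a $\psi$-regular kernel with $\mathrm{Pdim}(\mathcal G_d)<\infty$ and the following property. For every $n$, every $p>1$ and every estimator $\hat h$, there are a node $g\in\mathcal G_{d+1}$ and a distribution with $Y=g(X)$ such that $\mathbb E\,\mathcal E(\hat h)\ge2^{-p-1}$.*

*(b) For every sequence $1>\beta_1\ge\beta_2\ge\dots\ge0$ there is a $\psi$-regular kernel with $\mathfrak M_n(K,d,k)\asymp n^{-\beta_d}$ for each $d$ and $k$.*

Theorem 2 is proved in Section IV, and the other results in part C of the appendix.

*Remark 1.* In [3], bounded variation is used only to obtain a capacity bound of order $k\log(1/\epsilon)$ for $\mathcal H_k$. By (F2) and (1), the kernel of Theorem 5(a) satisfies such a bound on $\mathbb R^d$. The oracle inequality [3, Theorem 2] therefore holds for it there, with $d^2$ replaced by another constant depending on $d$. After one input coordinate is added, no estimator has a distribution-free rate.

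*Remark 2.* Since $\psi$ is arbitrary, boundedness of $tK'(t)$ is the exact growth condition under which learnability is independent of the dimension.

*Remark 3.* Real-analytic kernels also realize every profile. Whitney's theorem [17] gives an analytic $\tilde K$ with $|\tilde K-K|\le e^{-t}$ and $|\tilde K'-K'|\le e^{-t}$. The difference has bounded variation, so its nodes have complexity $O(n^{-1/2})$ [1], [14]. By (2), $\mathfrak R_n(\tilde K/2,d)\asymp\mathfrak R_n(K,d)$.

## IV. COMPLEXITY BOUNDS VIA DILATIONS

We say that a family $\mathcal Q$ of non-negative functions has *rank at most $r$* if it lies in a linear space of dimension $r$. Its members can then be written as $Q(x)=\langle\theta,z(x)\rangle$ with $\theta,z(x)\in\mathbb R^r$.

The following lemma splits a sample into $r$ groups, on each of which $Q$ is nearly a multiple of a known vector. Its proof, in part A of the appendix, applies the maximal-volume argument behind barycentric spanners [18] to the vectors $z(x_i)/Q(x_i)$.

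**Lemma 6.** *Let $\mathcal Q$ have rank at most $r$, let $x_1,\dots,x_n$ be given, and let $0<\delta\le1$. There is a set $\mathcal T\subset[r]^n\times[0,\infty)^n$ with $\log|\mathcal T|\le cr\log(2rn/\delta)$ such that, for each $Q\in\mathcal Q$, some $(\ell,\tau)\in\mathcal T$ and $u\in(0,\infty)^r$ satisfy*
$$u_{\ell_i}\tau_i\le Q(x_i)\le e^\delta u_{\ell_i}\tau_i,\qquad i\in[n].$$

**Theorem 7.** *If $K$ satisfies (3) and $\mathcal Q$ has rank at most $r$, then for $q\in\{1,2\}$ and $0<\epsilon\le1$,*
$$R_n(K\circ\mathcal Q)\le2\sqrt r\,R_n(\mathcal D)+c\sqrt{r\log(2rLn)/n},\tag{4}$$
$$H_q(\epsilon,K\circ\mathcal Q)\le2rH_q(\epsilon/8,\mathcal D)+cr\log(2rL/\epsilon).\tag{5}$$

*Proof.* Fix a sample. For $T=(\ell,\tau)\in\mathcal T$, let
$$\mathcal F_T=\{(K(u_{\ell_i}\tau_i))_{i\le n}:u\in(0,\infty)^r\}.$$
By Lemma 6 and (3), every vector $(K(Q(x_i)))_{i\le n}$ is within $L\delta$ of $\bigcup_T\mathcal F_T$ in the supremum norm.

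Let $Z_T=\sup_{f\in\mathcal F_T}|n^{-1}\sum_i\sigma_if_i|$ and $n_l=|\{i:\ell_i=l\}|$. Summing over the nonempty groups, and using Lemma 1 and the Cauchy–Schwarz inequality, we get
$$\mathbb EZ_T\le\sum_l\frac{n_l}{n}R_{n_l}(\mathcal D)\le2R_n(\mathcal D)\sum_l\sqrt{\frac{n_l}n}\le2\sqrt r\,R_n(\mathcal D).$$
Changing one sign changes $Z_T$ by at most $2/n$. The bounded differences inequality gives
$$\mathbb E\max_TZ_T\le\max_T\mathbb EZ_T+\sqrt{2\log|\mathcal T|/n}.$$
Taking $\delta=1/(Ln)$ proves (4).

For (5) we use random extraction, as in [19]. Let $\mu$ be an empirical measure, and take a maximal family of $M$ members of $K\circ\mathcal Q$ whose pairwise $L_q(\mu)$ distances exceed $\epsilon$. This family is an $\epsilon$-cover, and we may assume $M\ge2$.

Draw $n=\lceil64\epsilon^{-4}\log M\rceil$ points from $\mu$. By Hoeffding's inequality, a given pair has empirical distance at most $\epsilon/2$ with probability at most $e^{-n\epsilon^4/32}\le M^{-2}$. So on some sample all the distances exceed $\epsilon/2$.

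Apply Lemma 6 to this sample with $\delta=\epsilon/(8L)$. Covering each group under its own empirical measure gives an $\epsilon/8$-cover of $\mathcal F_T$ of log-size at most $rH_q(\epsilon/8,\mathcal D)$. The union over $T$ is an $\epsilon/4$-cover of $K\circ\mathcal Q$, and each of its balls contains at most one of the $M$ functions. Hence
$$\log M\le rH_q(\epsilon/8,\mathcal D)+cr\log(2rL/\epsilon)+cr\log\log M.$$
Since $cr\log\log M\le\frac12\log M+cr\log(2cr)$, inequality (5) follows. ∎

Theorem 2 follows by taking $\mathcal Q=\mathcal Q_d$ and using (2). Its lower bounds hold because $\mathcal D$ embeds in $\mathcal G_d$.

## V. KERNELS WITH PRESCRIBED GENERALIZATION PERFORMANCE

Our kernels are sums of *blocks*. A block of type $(D,m,a)$, with $D,m\in\mathbb N^+$ and $0<a\le1$, consists of narrow bumps of height $a$. It lets nodes shatter $m$ points of $\mathbb R^D$, while contributing only bounded complexity in lower dimensions.

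### A. Constructing the kernel

Fix a finite or infinite sequence of types. We build the blocks in order, and along the way we select an increasing sequence of numbers called *labels*. A label $\lambda$ selected for a block of dimension $D$ must satisfy
$$\lambda\ge(4r_D\lambda')^{2r_D},\tag{6}$$
where $\lambda'$ is the preceding label, or $1$ at the start. This has the following consequence.

**(S)** *Take two different multisets of $2l$ labels, all from blocks with $r_D\ge l$. Their products differ by a factor greater than $4^l\,l!$.*

To see this, cancel the common labels and let $\lambda$ be the largest one left. The ratio is at least $\lambda/(\lambda')^{2l}\ge(4l)^{2l}$.

Let $\chi(u)=\exp(-u^2/(1-u^2))$ for $|u|<1$, and $\chi(u)=0$ otherwise. A block of type $(D,m,a)$ is built in four steps.

1. Select labels $\xi_1,\dots,\xi_m$.

2. Choose $x_1,\dots,x_m\in\mathbb R^D$, and $Q_s\in\mathcal Q_D$ for each $s\subset[m]$, with two properties: $Q_s(x_i)\in(\xi_i/2,2\xi_i)$, and every minor of the matrix $(Q_s(x_i))$ of order at most $r_D$ is nonzero.

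3. Choose $\eta\in(0,1/2)$ so small that both properties persist when each entry is multiplied by its own factor from $[1-\eta,1+\eta]$.

4. Select a label $\zeta_s$ for each $s\subset[m]$, so large that $\eta\zeta_s\ge1$ and $\psi(\zeta_s)\ge2\|\chi'\|_\infty/\eta+2N$. Here $N$ is the sum of $m2^m$ over this block and all earlier ones.

Step 2 is possible for the following reason. The first property holds on an open set of parameters around $x_i=(\sqrt{\xi_i},0,\dots,0)$ and $Q_s(x)=\|x\|^2$. A minor of order $l\le r_D$ is a polynomial in the points, centroids and symmetric matrices. It is not identically zero, because $\mathcal Q_D$ contains $l$ linearly independent functions. Finitely many nonzero polynomials can be made simultaneously nonzero within any open set.

Put $t_{is}=\zeta_sQ_s(x_i)$, and define the *windows*
$$W_{is}=[(1-\eta)t_{is},(1+\eta)t_{is}]\subset(\xi_i\zeta_s/2,\ 2\xi_i\zeta_s).\tag{7}$$
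The block is the function
$$t\mapsto a\sum_{(i,s):\,i\in s}\chi\Big(\frac{t-t_{is}}{\eta\,t_{is}}\Big),$$
and $K$ is the sum of all blocks.

By (S) with $l=1$, all windows are disjoint, and each bounded interval meets only finitely many. Each has half-width at least one, and $t\ge\zeta_s$ on $W_{is}$. Step 4 therefore makes $K$ $\psi$-regular. Disjointness also gives
$$K(\zeta_sQ_s(x_i))=a\,\mathbf 1\{i\in s\},\qquad i\in[m],\ s\subset[m].\tag{8}$$

### B. Controlling the complexity

Since $\zeta_sQ_s\in\mathcal Q_D$, equation (8) gives $R_m(\mathcal G_D)\ge a/2$. By Lemma 1, each block of type $(D,m,a)$ forces
$$\mathfrak R_n(K,D)\ge\frac a4\Big(1\wedge\sqrt{\frac mn}\Big)\qquad\text{for all }n.\tag{9}$$

The matching upper bounds are as follows. Part (b) is the central step: infinitely many blocks, of arbitrary sizes, have bounded complexity on every family of smaller rank.

**Theorem 8.** *Let $\mathcal Q$ have rank at most $r$. There is a constant $C_r$, depending only on $r$, with the following properties.*

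*(a) If $B$ is a single block of type $(D,m,a)$, then $\mathrm{Pdim}(B\circ\mathcal Q)\le C_rm$.*

*(b) If $B$ is the sum of any collection of the blocks with $r_D>r$, then $\mathrm{Pdim}(B\circ\mathcal Q)\le C_r$.*

The proof is in part B of the appendix. It first shows that a large shattered set yields a large matrix of values $Q(x)$ in which no row or column visits a window twice. It then shows that such a matrix has rank greater than $r$.

## VI. EXAMPLES

*Logarithmic oscillation.* For $\alpha>0$ let $K_\alpha(t)=\cos(\log^\alpha(e+t))$. All these kernels have infinite variation. In every dimension, $K_\alpha$ is learnable if and only if $\alpha=1$.

For $\alpha=1$, apply Theorem 7 to the kernel $\cos(\log t)$, with value $0$ at the origin, and to the family $e+\mathcal Q_d$. Dilations of this kernel are phase shifts, so their covering numbers are $O(1/\epsilon)$. With (1), we obtain
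$$H_1(\epsilon,\mathcal H_k)\le ckd^2\log(2d/\epsilon)$$
for $K_1$. For $n\ge2d$ this is the estimate used in [3, Theorem 2], so that theorem holds for $K_1$.

For $\alpha\ne1$, let $s\to\infty$ and put $h=|\alpha(\alpha-1)s^{\alpha-2}|^{-1/2}=o(s)$. Taylor's formula gives, uniformly for bounded $x$ and $y$,
$$\log^\alpha\big(e+e^{s+h(x+y)}\big)=s^\alpha+G(x)+G(y)\pm xy+o(1).$$
Here $G(y)=\alpha s^{\alpha-1}hy\pm y^2/2$, whose linear coefficient tends to infinity.

Fix rationally independent $x_1,\dots,x_n$. By Kronecker's theorem, the vectors $(x_iy)_i$ with $y$ in some bounded interval are $0.1$-dense modulo $2\pi$. Moving $y$ by $o(1)$ also makes $G(y)$ a multiple of $2\pi$. For large $s$, the $n$ phases can thus be placed within $0.2$ of any prescribed values. Using the points $e^{s+hx_i}$ and the dilations $u=e^{hy}$, we get $R_n(\mathcal D)\ge1/2$ for every $n$.

*Rotating the receptive fields.* For $D\ge2$, the members of $\mathcal Q_D$ with diagonal $A$ have rank at most $2D+1<r_D$. Build $K$ from the types $(D,m,1)$, $m\ge1$. By Theorem 8(b), nodes on $\mathbb R^D$ with diagonal receptive fields have finite pseudo-dimension. By (9), learnability is lost once the receptive fields may be rotated.

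## VII. CONCLUSIONS

When $tK'(t)$ is bounded, the learnability of RBF networks is decided by the dilations of the kernel. Under any weaker growth condition, it can fail at any prescribed dimension, and every rate profile occurs.

All rates here are distribution-free, so the worst distribution may change with $n$. The kernels of Section V are designed for the purpose, and the constant in Theorem 8(b) is very large. We do not know of an elementary kernel that is learnable in some dimensions but not in others. We also leave open whether the logarithm in (4) can be removed.

## APPENDIX

### A. Proofs on the reduction to dilations

*Proof of Lemma 6.* Write $z_i=z(x_i)$ and $t_i=Q(x_i)=\langle\theta,z_i\rangle\ge0$. If $t_i=0$, put $\ell_i=1$ and $\tau_i=0$.

Among the vectors $z_i/t_i$ with $t_i>0$, choose a basis of their span with maximal volume. Let its indices be $I=(i_1,\dots,i_{r'})$, where $r'\le r$. Put $u_l=t_{i_l}$ for $l\le r'$, and $u_l=1$ otherwise.

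Every $z_i$ in this span has an expansion $z_i=\sum_l\alpha_{il}z_{i_l}$, whose coefficients depend on $Q$ only through $I$. If $t_i>0$, the coordinates of $z_i/t_i$ in the chosen basis are $\alpha_{il}u_l/t_i$. By Cramer's rule and maximality, they have modulus at most one. Also $t_i=\sum_l\alpha_{il}u_l$. Therefore
$$\max_l|\alpha_{il}|u_l\le t_i\le r\max_l|\alpha_{il}|u_l.$$
So there are $l\le r'$ and an integer $0\le j\le J:=\lfloor\delta^{-1}\log r\rfloor$ with
$$e^{j\delta}|\alpha_{il}|u_l\le t_i<e^{(j+1)\delta}|\alpha_{il}|u_l.$$
Take the lexicographically first such pair, and put $\ell_i=l$ and $\tau_i=e^{j\delta}|\alpha_{il}|$. The required inequalities hold.

It remains to count the pairs $(\ell,\tau)$. There are at most $(n+1)^r$ choices of $I$. Given $I$, the pair is determined by the signs of the linear forms
$$\langle\theta,z_i\rangle\quad\text{and}\quad\langle\theta,\ z_i-e^{j\delta}|\alpha_{il}|z_{i_l}\rangle\quad(0\le j\le J+1),$$
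the latter taken for $z_i$ in the span. There are at most $nr(J+3)$ such forms. By (F1), $|\mathcal T|\le(n+1)^r(70nr(J+3))^r$. ∎

### B. Proofs on the pseudo-dimension bounds

The first case of the next lemma uses a dominant term in a determinant, a familiar device in the study of tropical rank [20].

**Lemma 9.** *For each $r$ there is $M=M(r)$ with the following property. Suppose that every entry of an $M\times M$ matrix lies in a window of a block with $r_D>r$. Suppose also that no two entries in the same row or column lie in the same window. Then the matrix has rank greater than $r$.*

*Proof.* Put $l=r+1$. The entry in position $(\mu,\nu)$ inherits labels $\xi(\mu,\nu)$ and $\zeta(\mu,\nu)$ from its window. The two labels together determine the window, and either one determines the block.

Apply (F3) successively to the colorings $\{\mu<\nu\}\mapsto\xi(\mu,\nu)$ and $\{\mu<\nu\}\mapsto\zeta(\mu,\nu)$. For $M$ large, both are canonical on a common set of $2l$ indices. Let $U$ be the submatrix whose rows are the first $l$ of these indices and whose columns are the last $l$. On $U$, each of the two labels is constant, or an injective function of the row, of the column, or of the position.

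CASE 1: one label is an injective function of the position. Then distinct permutations in the expansion of $\det U$ carry distinct multisets of $2l$ labels. By (7), the modulus of each term is within a factor $2^l$ of the product of its labels. By (S), one term exceeds every other in modulus by a factor greater than $l!$. Hence $\det U\ne0$.

CASE 2: neither label is an injective function of the position. Windows are not constant along rows, so one label is an injective function of the column. Windows are not constant along columns, so the other label is an injective function of the row. The block then depends only on the row and also only on the column, so it is constant.

Up to transposition and reordering, $U$ is therefore an $l\times l$ submatrix of that block's matrix $(Q_s(x_i))$, with columns multiplied by $\zeta_s$ and entries multiplied by factors in $[1-\eta,1+\eta]$. Since $l\le r_D$, Step 3 gives $\det U\ne0$. ∎

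*Proof of Theorem 8.* (a) For each threshold $\tau$, the set $\{B>\tau\}$ is a union of at most $m2^m$ intervals. If $n$ points are shattered, (F1) gives $2^n\le(140\,nm2^m)^r$. Hence $n\le C_rm$.

(b) Suppose that $y_1,\dots,y_n$ are shattered with thresholds $\tau_\mu$, and write $z_\mu=z(y_\mu)$. For each $S\subset[n]$ there is $\theta_S\in\mathbb R^r$ with
$$B(\langle\theta_S,z_\mu\rangle)>\tau_\mu\iff\mu\in S.$$
Since $B\ge0$, the thresholds are non-negative. Increasing them slightly, we may assume that they are positive. For $\mu\in S$, let $W(\mu,S)$ be the window containing $\langle\theta_S,z_\mu\rangle$.

Let $S$ be a uniformly random subset of $[n]$. If a map $S\mapsto T(S)\subset S$ takes at most $F$ values, then
$$\mathbb E|T(S)|\le\log_2F.\tag{10}$$
Indeed, summing over its values gives $\mathbb E2^{|T(S)|}\le\sum_T2^{|T|}\Pr\{T\subset S\}\le F$, and Jensen's inequality applies.

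*Repeated windows in a row.* Let $\pi_\mu(W)=\Pr\{\mu\in S,\ W(\mu,S)=W\}$, and let $W_\mu$ maximize $\pi_\mu$. Put
$$T(S)=\{\mu\in S:W(\mu,S)=W_\mu\}.$$
Then $\mu\in T(S)$ exactly when $\langle\theta_S,z_\mu\rangle$ lies in the fixed interval $\{t\in W_\mu:B(t)>\tau_\mu\}$. By (F1), $T$ takes at most $(140n)^r$ values. For independent uniform $\mu,S,S'$, inequality (10) gives
$$\Pr\{\mu\in S\cap S',\ W(\mu,S)=W(\mu,S')\}=\mathbb E_\mu\sum_W\pi_\mu(W)^2\le\frac{\mathbb E|T(S)|}{n}\le\frac{cr\log(2n)}n.\tag{11}$$

*Repeated windows in a column.* For $S\neq\emptyset$, let $W_S$ be a most frequent window among $W(\mu,S)$, $\mu\in S$. Put
$$T'(S)=\{\mu\in S:W(\mu,S)=W_S\},\qquad T'(\emptyset)=\emptyset.$$
Suppose that the bump on $W_S$ has center $t$, half-width $w$ and height $a$, and write $\Delta_\mu=\langle\theta_S,z_\mu\rangle-t$. By the formula for $\chi$, we have $\mu\in T'(S)$ exactly when
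$$\Delta_\mu^2<w^2\quad\text{and}\quad\Delta_\mu^2<(\log a-\log\tau_\mu)(w^2-\Delta_\mu^2).$$
These are $2n$ polynomial inequalities of degree at most 3 in the $r+3$ variables $(\theta_S,t,w,\log a)$. So $T'$ takes at most $1+(140n)^{r+3}$ values. For independent uniform $\mu,\mu',S$, inequality (10) gives
$$\Pr\{\mu,\mu'\in S,\ W(\mu,S)=W(\mu',S)\}\le\frac{\mathbb E|T'(S)|}n\le\frac{cr\log(2n)}n.\tag{12}$$

*Conclusion.* Take $M$ from Lemma 9, and draw $\mu_1,\dots,\mu_M$ and $S_1,\dots,S_M$ independently and uniformly. With probability at least $2^{-M^2}$, every $\mu_i$ belongs to every $S_j$. On this event, all entries of the matrix $(\langle\theta_{S_j},z_{\mu_i}\rangle)$ lie in windows of blocks with $r_D>r$. This matrix has rank at most $r$, so by Lemma 9 some row or column repeats a window. A union bound with (11) and (12) gives
$$2^{-M^2}\le cM^3r\log(2n)/n.$$
Thus $n$ is bounded in terms of $r$. ∎

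### C. Proofs on the learning rates

*Proof of Lemma 1.* An average of $n+1$ terms is the mean of its $n+1$ averages with one term omitted. Hence $R_{n+1}\le R_n$.

For the other inequality, repeat each of $n$ points $j=\lfloor n'/n\rfloor\ge n'/(2n)$ times, and complete the sample arbitrarily. By Jensen's inequality, the extra points can be dropped, and the modulus of each sum of $j$ signs can be replaced by its mean. That mean is at least $\sqrt{j/2}$ by Khintchine's inequality. Therefore $n'R_{n'}\ge\sqrt{j/2}\,nR_n$. ∎

*Proof of Corollary 3.* Put $\gamma=2/\beta-2$. We use the local packing argument of [21]. Let $\mu$ be an empirical measure, let $\epsilon\le1$, and let $g_1,\dots,g_M\in\mathcal G_1$ have pairwise $L_2(\mu)$ distances in $(\epsilon,4\epsilon]$, with $M\ge2$.

Take $X\sim\mu$ and $Y\in\{-1,1\}$ with regression function $g_j/2\in\mathcal H_1$. These $M$ distributions have pairwise Kullback–Leibler divergences at most $6\epsilon^2$. Fano's inequality [22] gives
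$$\mathfrak M_n(K,1,1)\ge\frac{\epsilon^2}{16}\Big(1-\frac{6n\epsilon^2+\log2}{\log M}\Big).$$
For some $n=O(\epsilon^{-2/\beta})$, the left side is at most $\epsilon^2/32$. Hence $\log M\le C\epsilon^{-\gamma}$, uniformly in $\mu$.

It follows that the part of $\mathcal G_1$ in any ball of radius $2\epsilon$ is covered by $\exp(C\epsilon^{-\gamma})$ balls of radius $\epsilon$. Iterating from radius one gives $H_2(\epsilon,\mathcal G_1)=O(\epsilon^{-\gamma})$. By Theorem 2 and (1), the same bound holds for $\mathcal H_k$ in every dimension. Now apply (F4). ∎

*Proof of Theorem 4.* Given $K$, put
$$\rho_d(n)=\max_{m\le n}\sqrt{m/n}\ \mathfrak R_m(K,d).$$
By Lemma 1, this is a rate profile lying between $\mathfrak R_n(K,d)$ and $2\mathfrak R_n(K,d)$.

Conversely, let a profile be given. For each $D$ with $\inf_n\rho_D(n)>0$, use the types $(D,m,1)$ for all $m\ge1$. By (9), $1/4\le\mathfrak R_n(K,D)\le1$, which is the claim for these dimensions.

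For each remaining $D$, write $\rho=\rho_D$, so that $\rho(n)\to0$. We use the standard discretization of a quasi-concave function [23]. Put $m_1=1$, and let $m_{j+1}$ be the least $m>m_j$ such that
$$\rho(m)\le\tfrac12\rho(m_j)\quad\text{and}\quad\sqrt m\,\rho(m)\ge2\sqrt{m_j}\,\rho(m_j).\tag{13}$$
The sequence stops if no such $m$ exists. With $f_j(n)=\rho(m_j)(1\wedge\sqrt{m_j/n})$, we claim that
$$\tfrac13\rho(n)\le\max_jf_j(n)\le\sum_jf_j(n)\le4\rho(n).\tag{14}$$

Let $m_j$ be the last term not exceeding $n$. By (13), the terms with index at most $j$ sum to at most $2\sqrt{m_j/n}\,\rho(m_j)\le2\rho(n)$. The later terms, if any, sum to at most $2\rho(m_{j+1})\le2\rho(n)$. This proves the upper bound.

If the second condition in (13) fails at $m=n$, then $f_j(n)>\rho(n)/2$. Otherwise it holds for all $m\ge n$, and $m_{j+1}$ exists because $\rho\to0$. The first condition must then fail at $m_{j+1}-1$, so
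$$f_{j+1}(n)=\rho(m_{j+1})\ge\frac{\rho(m_{j+1}-1)}{\sqrt2}>\frac{\rho(m_j)}{2\sqrt2}\ge\frac{\rho(n)}3.$$
This proves (14). For this $D$, use the types $(D,m_j,\rho(m_j)/D)$.

Arrange all the types in one sequence and build $K$ as in Section V-A. Let $d$ satisfy $\rho_d(n)\to0$. Then (9) and (14) give $\mathfrak R_n(K,d)\ge\rho_d(n)/(12d)$.

For the upper bound, split $K$ into the sum of all blocks with $D>d$ and the individual blocks with $D\le d$. For the latter, $\rho_D\le\rho_d\to0$, so (14) applies. Subadditivity of $R_n$, Theorem 8 with $r=r_d$, (F2) and (2) give
$$\mathfrak R_n(K,d)\le Cn^{-1/2}+C\sum_{D\le d}\rho_D(n)\le C\rho_d(n),$$
since $\rho_d(n)\ge n^{-1/2}$.

Finally, if every $\rho_D$ tends to zero, only finitely many blocks exceed any given positive height. Hence $K(t)\to0$. ∎

*Proof of Theorem 5.* (a) Use the types $(d+1,m,1)$ for all $m\ge1$. Theorem 8(b) gives $\mathrm{Pdim}(\mathcal G_d)<\infty$.

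Given $n$, let $X$ be uniform on the points of the block with $m=2n$. Let $g$ be the node in (8) with $s$ uniformly random. With probability at least $1/2$, a test point is absent from the sample. Its response is then uniform on $\{0,1\}$ and independent of the data. Any prediction $y$ has mean loss $\frac12(|y|^p+|1-y|^p)\ge2^{-p}$. So some $s$ gives expected risk at least $2^{-p-1}$.

(b) If $\beta_D=0$, use the types $(D,m,1)$ for all $m\ge1$. The argument in (a) then gives $\mathfrak M_n(K,D,k)\asymp1$. If $\beta_D>0$, put $\gamma_D=2/\beta_D-2>0$ and use the types
$$(D,\lceil2^{j\gamma_D}\rceil,2^{-j}),\qquad j\ge1.$$
Fix $d$ with $\beta_d>0$, so that $\gamma_D\le\gamma_d<\infty$ for all $D\le d$.

For the upper bound, let $J\ge1$. Cover the nodes of the sum of all blocks with $D>d$ at radius $2^{-J}$. For $D\le d$ and $j\le J$, cover the nodes of the $j$-th block at radius $2^{j-2J}$. The sum of the remaining blocks is bounded by $2^{-J}$. Theorem 8 and (F2) give
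$$H_2\big((2d+2)2^{-J},\mathcal G_d\big)\le CJ+C\sum_{j\le J}2^{j\gamma_d}(J-j+1)\le C2^{J\gamma_d}.$$
By (1) and (F4), $\mathfrak M_n(K,d,k)=O(n^{-\beta_d})$.

For the lower bound, take the least $j\ge1$ with $2^{j(2+\gamma_d)}\ge n$. The corresponding block of type $(d,m,a)$ satisfies $na^2\le m$ and $a^2\ge n^{-\beta_d}/4$. Let $X$ be uniform on its $m$ points, and let $Y\in\{-1,1\}$ have the regression function (8).

If $s$ and $s'$ differ in one element, the two laws of the sample have Kullback–Leibler divergence at most $na^2/m\le1$ in one direction. By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$. Assouad's lemma [22] yields
$$\mathfrak M_n(K,d,k)\ge\frac{a^2}{8}\big(1-2^{-1/2}\big)\ge c\,n^{-\beta_d}.\qquad∎$$
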